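\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Px}{\mathsf{P}_x}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\csb}{c_{\mathsf{sb}}}
\newcommand{\kc}{k_{\mathsf{c}}}
\newcommand{\uGam}{\underline{\Gamma}}
\newcommand{\ulam}{\underline{\lambda}}
\newcommand{\e}{\varepsilon}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
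\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the rates for learning from trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu, Frostig, and Soltanolkotabi determined the worst-case risk of linear
regression from $m$ independent trajectories of length $T$ in dimension $n$.
It is of order $n/(mT)$ when $m\gtrsim n$. When $m\lesssim n$, for
diagonalizable, marginally unstable linear systems, it is $n^2/(m^2T)$ up to
logarithms. We give short, self-contained proofs of the upper and lower bounds,
in expectation, under the original hypotheses and with the original dependence
on every parameter. The upper bound comes from estimating one integral in two
ways. It needs no smallest-eigenvalue bound, self-normalized tail inequality,
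covering, or PAC-Bayes argument. The lower bound comes from rounding time down
to a grid, which brings the data matrix of a random walk close to a matrix of
rank $n/2$. The same rounding proves the lower bound of order
$n^{2r}/(m^{2r}T)$ that was conjectured for Jordan blocks of size $r$.
\end{abstract}

\tableofcontents

\section{Introduction}

Data in control and sequence modeling often consist of independent runs of a
process whose steps depend strongly on one another. The number of runs $m$ and
the number of examples $mT$ are then both candidates for the effective sample
size. For linear regression, Tu, Frostig, and Soltanolkotabi~\cite{TFS} showed
that $mT$ is the right one once $m$ exceeds a multiple of the dimension $n$,
and that a price must be paid below this threshold.

Their main result has three parts. In the summaries below, $T'$ is the length
of the test trajectory, and only the dependence on $m,n,T,T'$ is shown. The
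linear dynamical systems (LDS) are diagonalizable, have spectral radius at most
one, and are driven by non-degenerate Gaussian noise.

\begin{theorem}[informal; many small-ball trajectories~\cite{TFS}]
\label{inf:sb}
For small-ball trajectories with $m\gtrsim n$ and $T'\le T$, the minimax risk
is $\Theta(n/(mT))$.\footnote{When $T'<T$, this summary presumes that the
average covariance up to time $T'$ is at most a constant times that up to time
$T$, as it is for every LDS. The formal statements, here and in~\cite{TFS},
display this ratio.}
\end{theorem}

\begin{theorem}[informal; few LDS trajectories~\cite{TFS}]
\label{inf:few}
For LDS trajectories with $m\lesssim n\lesssim mT$, the minimax risk is
$\Theta(n/(mT)\cdot\max\{nT'/(mT),1\})$, up to logarithmic factors in the rate
and in the requirement on $mT$.
\end{theorem}

\begin{theorem}[informal; many LDS trajectories~\cite{TFS}]
\label{inf:many}
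For LDS trajectories with $m\gtrsim n$, the minimax risk is
$\Theta(n/(mT)\cdot\max\{T'/T,1\})$.
\end{theorem}

We reprove the formal versions of all three. The original argument has two
difficult parts, and we replace both.

For the upper bound, \cite{TFS} splits the least-squares error into a
self-normalized martingale and the inverse of a smallest eigenvalue. The former
is controlled by a tail inequality and a net, and the latter by a PAC-Bayes
inequality over spherical caps. The tails are then combined and integrated.
We do not split the error. Lemma~\ref{lem:integral} bounds its second moment
directly, from two inequalities that each concern a single fixed vector.

For the lower bound, \cite{TFS} applies the convex Gaussian min-max theorem,
finds the critical points of the resulting game, estimates the spectrum of a
tridiagonal matrix, and bounds the root of a random equation. We replace these
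steps by a rank count and the variance of a random-walk increment.

No result of \cite{TFS} is assumed. The tools are the Gaussian integral,
Gaussian conditioning, and the inequalities of Jensen and H\"older. Statement
numbers from \cite{TFS} refer to its revised arXiv version.

\section{Related work}

The closest work is \cite{TFS}, to which the model, the small-ball definition,
and the rates are due. Its upper bound combines the error decomposition of
Simchowitz et al.~\cite{SMTJR} with the PAC-Bayes method of
Oliveira~\cite{Oliveira} and Mourtada~\cite{Mourtada}. We know of no other
proof of its main result in the same generality. We keep four elementary steps
from this literature: the passage from small-ball probabilities to Laplace
transforms~\cite{Mourtada,TFS}, the Gaussian prior in the lower
bound~\cite{Mourtada,TFS}, the anti-concentration computation of Tu and
Boczar~\cite{TB}, and the choice of excitation window for few
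trajectories~\cite{TFS}.

\paragraph{System identification.}
Ziemann~\cite{Z22} gives a simple covering proof of a smallest-eigenvalue bound
for causal Gaussian processes. It yields high-probability guarantees with
additional logarithmic factors. Zhou and Tu~\cite{ZhouTu} obtain
instance-optimal parameter error for linear systems, building on the tools of
\cite{TFS} to control expectations. Mei and Shi~\cite{MeiShi} study small
eigenvalues of Gram matrices of unit-root regressors, the phenomenon behind the
lower bound.

\paragraph{Likelihood ratios and mixtures.}
Our integral draws on two classical ideas. Integrating an exponential
supermartingale over its parameter is the method of mixtures, which underlies
self-normalized inequalities~\cite{PLS,APS}. Deducing moments of an estimator
from the decay of a fractional moment of the likelihood ratio is the method of
Ibragimov and Has'minskii~\cite{IH}. Related Hellinger arguments have already
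been used to avoid eigenvalue bounds. They give a mutual-information bound for
Gaussian autoregressions~\cite{Z24}, and rates up to logarithms for maximum
likelihood from many trajectories~\cite{SZZMT}. Our contribution on this side
is the choice of mixing measure. A polynomial weight of degree proportional to
$n$ gives the sharp expected risk with no tail estimate along the way.

\section{Problem formulation}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the
Frobenius norm, and $\norm{M}_\Gamma^2:=\tr(M\Gamma M^\T)$. For positive
definite $P,Q$, the number
$\ulam(P,Q):=\lambda_{\min}(Q^{-1/2}PQ^{-1/2})$ is the largest $\lambda$ with
$\lambda Q\preceq P$.

\subsection{Linear regression from sequences}

Covariates $\{x_t\}_{t\ge1}\subset\R^n$ have law $\Px$ and finite second
moments. Put $\Sigma_t:=\E[x_tx_t^\T]$ and
$\Gamma_t:=\frac1t\sum_{s=1}^t\Sigma_s$. The labels are
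$y_t=W_\star x_t+\xi_t\in\R^p$, where the noise is a sub-Gaussian martingale
difference sequence with parameter $\sigma>0$:
\begin{equation}\label{eq:noise}
\E\big[e^{\ip{w}{\xi_t}}\mid x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1}\big]
\le e^{\sigma^2\norm{w}^2/2}\qquad\text{for all }w\in\R^p.
\end{equation}
In particular, future covariates may depend on past noise. The learner sees $m$
independent copies of $\{(x_t,y_t)\}_{t=1}^T$. The data matrix
$X\in\R^{mT\times n}$ has the observed covariates $x_t^{(i)}$ as its rows. The
ordinary least-squares (OLS) estimator $\hat W$ minimizes
$\sum_{i,t}\norm{Wx_t^{(i)}-y_t^{(i)}}^2$.

A predictor $\hat f:\R^n\to\R^p$ is tested on a fresh trajectory, with risk
\[
L(\hat f;T'):=\frac1{T'}\sum_{t=1}^{T'}\E_{\Px}\norm{\hat f(x_t)-W_\star x_t}^2.
\]
Thus $L(\hat W;T')=\norm{\hat W-W_\star}_{\Gamma_{T'}}^2$. The minimax risk
$\sfR(m,T,T';\mathcal P)$ is the infimum over all estimators, linear or not, of
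the supremum of $\E L(\hat f;T')$ over $\Px\in\mathcal P$, over $W_\star$, and
over noise satisfying~\eqref{eq:noise}.

\subsection{Linear dynamical trajectories}

Let $\Px^{A,B}$ be the law of $x_t=Ax_{t-1}+Bw_t$, where $x_0=0$ and the $w_t$
are independent standard Gaussian vectors. We abbreviate $\Px^{A,I_n}$ to
$\Px^A$. Here $\Sigma_t=\sum_{j=0}^{t-1}A^jBB^\T(A^j)^\T$, so $\Sigma_t$ and
$\Gamma_t$ are nondecreasing in $t$. The pair $(A,B)$ is \emph{$\kc$-step
controllable} if $\Sigma_{\kc}\succ0$. Some of the bounds require more.

\begin{assumption}[{\cite[Assumptions 5.1--5.3]{TFS}}]\label{as:lds}
The matrix $B$ has rank $n$, and $A=UDU^{-1}$ over $\mathbb C$, where $D$ is
diagonal with entries of modulus at most one. We write $\gamma$ for the ratio
of the largest to the smallest eigenvalue of $U^{-1}BB^\T U^{-*}$.
\end{assumption}

\section{Trajectory small-ball definition and an example}

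\begin{definition}[{Trajectory small-ball~\cite[Definition 4.1]{TFS}}]
Let $1\le k\le T$, $S:=\floor{T/k}$, $\csb\ge1$, and $\alpha\in(0,1]$. Let
$\Psi_1,\dots,\Psi_S$ be positive definite, with
$\frac1S\sum_j\Psi_j\preceq\Gamma_T$. We call $\Px$
\emph{$(T,k,\{\Psi_j\},\csb,\alpha)$-TrajSB} if $\{x_t\}$ is adapted to a
filtration $\{\calF_t\}$, with $\calF_0$ trivial, such that for all $v\ne0$,
$j\le S$, and $\e>0$,
\begin{equation}\label{eq:sb}
\Pr\bigg\{\frac1k\sum_{t=(j-1)k+1}^{jk}\ip{v}{x_t}^2\le\e\,v^\T\Psi_jv
\ \bigg|\ \calF_{(j-1)k}\bigg\}\le(\csb\e)^\alpha\quad\text{a.s.}
\end{equation}
A single matrix in place of $\{\Psi_j\}$ means that all $\Psi_j$ equal it.
\end{definition}

We need one example from \cite{TFS}, which is proved in
Appendix~\ref{app:lds}.

\begin{proposition}[Linear dynamical systems]\label{prop:lds}
If $(A,B)$ is $\kc$-step controllable and $\kc\le k\le T$, then $\Px^{A,B}$ is
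$(T,k,\Gamma_k,e,\frac12)$-TrajSB.
\end{proposition}

\section{Risk upper bounds}

The upper bounds of \cite[Section 5]{TFS} all derive from its Lemma 5.1. The
following is that statement, with explicit constants and with $n=1$ allowed.

\begin{theorem}[General OLS upper bound]\label{thm:general}
Let $\Px$ be $(T,k,\{\Psi_j\},\csb,\alpha)$-TrajSB, and let
$\frac1S\sum_j\Psi_j\preceq\uGam\preceq\Gamma_T$. Put
\[
\lambda:=\ulam(\uGam,\Gamma_T),\qquad
\mu:=\prod_{j=1}^S\ulam(\Psi_j,\uGam)^{1/S},\qquad
\Lambda:=\log\frac{\max\{e,\csb\}}{\alpha\lambda\mu}.
\]
If $mT/(kn)\ge12\Lambda/\alpha$, then $X$ has full column rank almost surely,
and for every $\Gamma'\succ0$,
\[
\E\norm{\hat W-W_\star}_{\Gamma'}^2\le
700\,\csb\,\sigma^2\cdot\frac{pn\,\Lambda}{mT\,\alpha\mu\,\ulam(\uGam,\Gamma')}.
\]
\end{theorem}

Taking $k=T$ and $\Psi_1=\uGam=\Gamma_T$ makes $\lambda=\mu=1$. This gives the
upper half of Theorem~\ref{inf:sb}.

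\begin{corollary}[{Many trajectories; \cite[Theorem 5.2]{TFS}}]
Let $\Px$ be $(T,T,\Gamma_T,\csb,\alpha)$-TrajSB, and put
$\Lambda:=\log(\max\{e,\csb\}/\alpha)$. If $m\ge12n\Lambda/\alpha$, then for
every $\Gamma'\succ0$,
\[
\E\norm{\hat W-W_\star}_{\Gamma'}^2\le
700\,\csb\,\sigma^2\cdot\frac{pn\,\Lambda}{mT\,\alpha\,\ulam(\Gamma_T,\Gamma')}.
\]
\end{corollary}

\subsection{Upper bounds for linear dynamical systems}

The next two results are the upper halves of Theorems~\ref{inf:many}
and~\ref{inf:few}. In both, the covariates have law $\Px^{A,B}$ and $C$ is a
universal constant.

\begin{theorem}[{LDS, many trajectories; \cite[Theorem 5.5]{TFS}}]
\label{thm:many}
Let $(A,B)$ be $\kc$-step controllable, $T\ge\kc$, and $m\ge41n$. If $T'\le T$,
then $\E L(\hat W;T')\le C\sigma^2pn/(mT)$. If $T'>T$ and
Assumption~\ref{as:lds} holds, then
\[
\E L(\hat W;T')\le C\sigma^2\cdot\frac{pn}{mT}\cdot\gamma\frac{T'}{T}.
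\]
\end{theorem}

\begin{theorem}[{LDS, few trajectories; \cite[Theorem 5.6]{TFS}}]
\label{thm:few}
Under Assumption~\ref{as:lds}, put $\ell:=\log\max\{\gamma n/m,e\}$. If
$m\le500n$ and $mT\ge500n\ell$, then
\[
\E L(\hat W;T')\le C\sigma^2\cdot\frac{pn\ell}{mT}\cdot
\phi\Big(\gamma,\frac{500n\ell}{m}\cdot\frac{T'}{T}\Big),
\qquad
\phi(a,x):=\begin{cases}1&\text{if }x\le1,\\ ax&\text{if }x>1.\end{cases}
\]
\end{theorem}

\section{Risk lower bounds}

The hard instances, as in \cite{TFS}, are independent Gaussians ($A=0$) and the
Gaussian random walk ($A=I_n$). Both satisfy Assumption~\ref{as:lds} with
$\gamma=1$, and both are trajectory small-ball by Proposition~\ref{prop:lds}.
The next theorem therefore supplies the lower halves of
Theorems~\ref{inf:sb}--\ref{inf:many}. The original requirements that $n$ and
$T$ be large and that $mT\ge n$ are not needed.

\begin{theorem}[{Risk lower bound; \cite[Theorem 6.3]{TFS}}]\label{thm:lower}
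For all positive integers $m,n,p,T,T'$,
\[
\sfR(m,T,T';\{\Px^0,\Px^{I_n}\})\ge
\frac{\sigma^2}{16}\cdot\frac{pn}{mT}\cdot
\max\Big\{\frac{nT'}{mT},\frac{T'}{T},1\Big\}.
\]
\end{theorem}

The method has two further consequences, which the main result does not use.
The first contains the other lower bound of \cite{TFS}, its Theorem 6.2.

\begin{proposition}[Exponential growth]\label{prop:growth}
If $\Px=\otimes_{t\ge1}N(0,2^tI_n)$, then
\[
\sfR(m,T,T;\{\Px\})\ge\frac{\sigma^2}{16}\cdot\frac{pn}{mT}\cdot2^{n/(2m)}.
\]
\end{proposition}

The second, at $T'=T$, is the bound of order $n^{2r}/(m^{2r}T)$ conjectured
from numerical evidence in \cite[Section 7.2.5]{TFS}.

\begin{proposition}[Beyond diagonalizability]\label{prop:jordan}
Let $r$ divide $n$, and let $A$ be block diagonal with $n/r$ Jordan blocks of
size $r$ and eigenvalue one. There is $c_r>0$, depending only on $r$, such that
\[
\sfR(m,T,T';\{\Px^A\})\ge
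c_r\sigma^2\cdot\frac{pn}{mT}\cdot\Big(\frac{nT'}{mT}\Big)^{2r-1}.
\]
\end{proposition}

\section{Key proof ideas}

Complete proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. This
section explains the choices made there.

\subsection{Upper bounds}

Take $p=\sigma=1$ and stack the noise into $\xi\in\R^{mT}$. The OLS error
$\Delta$ is the center of the Gaussian-shaped function
\[
f(v)=\exp\big(\tfrac18\norm{\xi}^2-\tfrac18\norm{\xi-Xv}^2\big),
\]
whose height is at least $f(0)=1$. For each fixed $v$, the noise and small-ball
assumptions make $\E f(v)$ decay like a high power of $1/\norm{v}$. This bounds
the expectation of $Z=\int\norm{v}^qf(v)\rmd v$. On the other hand, symmetry
about $\Delta$ gives $Z\ge\norm{\Delta}^q\int f$, and $\int f$ is at least of
order $\det(X^\T X)^{-1/2}$.

What remains is an \emph{upper} bound on $\det(X^\T X)$, for which the trace
suffices. Small eigenvalues only make $Z$ larger, so they need no separate
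treatment. These estimates lose a factor $e^{O(n\Lambda)}$. We choose $q$
proportional to $n\Lambda$, and the loss becomes a constant when we take the
$q$-th root.

\subsection{Lower bounds}

The risk is large if $X$ is small on a subspace of dimension $n/2$. Following
the classical link between singular values and low-rank approximation, we find
this subspace as the kernel of a nearby matrix. Record each random walk every
$k\approx2mT/n$ steps. At most $n/2$ vectors are recorded, so at least $n/2$
dimensions are orthogonal to all of them. In those directions every walk
returns to zero every $k$ steps. Its average squared size there is of order at
most $k$, whereas that of a fresh walk is of order $T'$. The ratio $T'/k$ is
the extra factor $nT'/(mT)$ in Theorem~\ref{thm:lower}.

\section{Concluding remarks}

The rates of \cite{TFS} follow from two short lemmas,
Lemmas~\ref{lem:integral} and~\ref{lem:rank}, and neither uses the temporal
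structure of the data. We have not revisited the operator-norm variants
remarked on in \cite{TFS}, or its high-probability bounds under a weaker
small-ball condition. The logarithmic gap between Theorems~\ref{thm:few}
and~\ref{thm:lower} is unchanged. Proposition~\ref{prop:jordan} establishes the
exponent in the lower half of \cite[Conjecture A.1]{TFS}. It does not address
the upper half, or the sharp dependence on $r$ and $\gamma$.

\appendix

\section{Analysis for upper bounds}\label{app:upper}

\subsection{One integral, estimated twice}

\begin{lemma}\label{lem:integral}
Let $X$ be a random matrix with $n$ columns and $\E\norm{X}_F^2<\infty$, and
let $\xi$ be a random vector with one entry per row of $X$. Let $q\ge3n$ and
$\rho>0$. Suppose that for every fixed $v\ne0$,
\[
\textup{(i)}\ \ \E e^{\ip{\xi}{Xv}-\norm{Xv}^2/2}\le1,
\qquad\qquad
\textup{(ii)}\ \ \E e^{-\norm{Xv}^2/8}\le(\rho/\norm{v})^{4q}.
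\]
Then $X$ has full column rank almost surely, and
$\Delta:=(X^\T X)^{-1}X^\T\xi$ satisfies
\[
\E\norm{\Delta}^2\le\rho^2\Big(\frac{\rho^2\,\E\norm{X}_F^2}{n^2}\Big)^{n/q}.
\]
\end{lemma}

\begin{proof}
Define
\[
f(v):=e^{(\norm{\xi}^2-\norm{\xi-Xv}^2)/8},
\qquad Z:=\int_{\R^n}\norm{v}^qf(v)\rmd v.
\]

\emph{From above.} We have
$f(v)^2=e^{\ip{\xi}{Xv}/2-\norm{Xv}^2/8}\cdot e^{-\norm{Xv}^2/8}$. By
Cauchy--Schwarz, (i) at $v/2$, and (ii),
\[
\E f(v)\le\big(\E e^{-\norm{Xv}^2/8}\big)^{1/2}
\le\min\{1,(\rho/\norm{v})^{2q}\}.
\]
Let $\omega_n$ be the volume of the unit ball. Tonelli's theorem and polar
coordinates give
\begin{equation}\label{eq:above}
\E Z\le\omega_n\rho^{q+n}\Big(\frac n{q+n}+\frac n{q-n}\Big)
\le\Big(\frac{8\pi}{n}\Big)^{n/2}\rho^{q+n}.
\end{equation}
The last step uses $q\ge3n$, $e\le4$, and
$\omega_ne^{-n/2}\le\int e^{-n\norm{u}^2/2}\rmd u=(2\pi/n)^{n/2}$.
In particular $Z<\infty$ almost surely. Since $f$ is positive and invariant
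under translation by $\ker X$, this forces $\ker X=\{0\}$.

\emph{From below.} By Pythagoras,
$f(\Delta+u)=f(\Delta)e^{-\norm{Xu}^2/8}$, and $f(\Delta)\ge f(0)=1$. By
convexity, $\frac12(\norm{\Delta+u}^q+\norm{\Delta-u}^q)\ge\norm{\Delta}^q$.
Put $\tau:=\norm{X}_F^2/n$, the mean eigenvalue of $X^\T X$. Pairing $u$ with
$-u$ and then using the AM--GM inequality,
\begin{equation}\label{eq:below}
Z\ge\norm{\Delta}^q\int_{\R^n}e^{-\norm{Xu}^2/8}\rmd u
=\norm{\Delta}^q\frac{(8\pi)^{n/2}}{\det(X^\T X)^{1/2}}
\ge\norm{\Delta}^q\Big(\frac{8\pi}{\tau}\Big)^{n/2}.
\end{equation}

Together, \eqref{eq:above} and \eqref{eq:below} give
$\E[\norm{\Delta}^q\tau^{-n/2}]\le\rho^{q+n}n^{-n/2}$. Since $2/q+n/q\le1$,
H\"older's inequality yields
\[
\E\norm{\Delta}^2
\le\big(\E[\norm{\Delta}^q\tau^{-n/2}]\big)^{2/q}(\E\tau)^{n/q}
\le\rho^2(\rho^2\,\E\tau/n)^{n/q}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

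Replacing $x_t$ by $\uGam^{-1/2}x_t$ and $y_t$ by $y_t/\sigma$, we may assume
that $\uGam=I_n$ and $\sigma=1$. Then
$\norm{M}_{\Gamma'}^2\le\norm{M}_F^2/\ulam(\uGam,\Gamma')$ for every $M$. OLS
treats the $p$ label coordinates separately, so it suffices to take $p=1$ and
bound $\E\norm{\Delta}^2$, where $\xi\in\R^{mT}$ is the stacked noise.

Put $\mu_j:=\lambda_{\min}(\Psi_j)$. From
$\frac1S\sum_j\Psi_j\preceq I_n\preceq\Gamma_T$ we get
$\mu\le\frac1S\sum_j\mu_j\le1$ and $\lambda\le1$. Hence $\Lambda\ge1$. We apply
Lemma~\ref{lem:integral} with
\[
q:=3n\Lambda,\qquad
\rho^2:=\frac{32\,\csb\,q}{\alpha\mu\,mT}
=\frac{96\,\csb\,n\Lambda}{\alpha\mu\,mT}.
\]

\emph{Hypothesis (i).} By \eqref{eq:noise}, each factor
$\exp(\xi_t\ip{v}{x_t}-\ip{v}{x_t}^2/2)$ has mean at most one given
$x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1}$. The tower property and the independence
of the trajectories give (i).

\emph{Hypothesis (ii).} Let $Q_j:=\sum_{t=(j-1)k+1}^{jk}\ip{v}{x_t}^2$. By
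\eqref{eq:sb} and $\int_0^\infty s^\alpha e^{-s}\rmd s\le1$,
\[
\E[e^{-Q_j}\mid\calF_{(j-1)k}]
=\int_0^\infty\Pr\{Q_j\le s\mid\calF_{(j-1)k}\}\,e^{-s}\rmd s
\le\Big(\frac{\csb}{k\mu_j\norm{v}^2}\Big)^\alpha.
\]
Drop the times $t>Sk$, and again use the tower property and independence:
\[
\E e^{-\norm{Xv}^2}\le\Big(\frac{\csb}{k\mu\norm{v}^2}\Big)^{\alpha mS}.
\]
Put $\theta:=\alpha mS/(2q)$. Since $S\ge T/(2k)$, the assumption on $mT/(kn)$
gives $\theta\ge\alpha mT/(4kq)\ge1$. By Jensen's inequality and the last
display at $\sqrt{\theta/8}\,v$,
\[
\E e^{-\norm{Xv}^2/8}
\le\big(\E e^{-\theta\norm{Xv}^2/8}\big)^{1/\theta}
\le\Big(\frac{8\csb}{\theta k\mu\norm{v}^2}\Big)^{2q}
\le(\rho/\norm{v})^{4q}.
\]

\emph{Conclusion.} We have $\E\norm{X}_F^2=mT\tr\Gamma_T\le mTn/\lambda$, so
\[
\frac{\rho^2\,\E\norm{X}_F^2}{n^2}
\le\frac{96\,\csb\Lambda}{\alpha\lambda\mu}
\le96\Lambda e^\Lambda\le(96e)^\Lambda.
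\]
The lemma gives $\E\norm{\Delta}^2\le(96e)^{1/3}\rho^2\le7\rho^2$, and
$7\cdot96\le700$. \qed

\subsection{Proofs for linear dynamical systems}\label{app:lds}

\begin{proof}[Proof of Proposition~\ref{prop:lds}]
We follow \cite{TB}. Controllability and monotonicity give
$0\prec\Gamma_k\preceq\Gamma_T$. Given $\calF_s:=\sigma(w_1,\dots,w_s)$, the
vector $k^{-1/2}(\ip{v}{x_{s+t}})_{t=1}^k$ is Gaussian, and its covariance has
trace $a:=v^\T\Gamma_kv$. In an eigenbasis, its squared norm is
$Q=\sum_iz_i^2$, with independent $z_i\sim N(b_i,a_i)$ and $\sum_ia_i=a$. Thus,
conditionally on $\calF_s$ and for $\eta>0$,
\[
\Pr\{Q\le\e a\}\le e^{\eta\e a}\,\E e^{-\eta Q}
=e^{\eta\e a}\prod_i\frac{e^{-\eta b_i^2/(1+2\eta a_i)}}{\sqrt{1+2\eta a_i}}
\le\frac{e^{\eta\e a}}{\sqrt{2\eta a}}.
\]
At $\eta=1/(2\e a)$ the right side is $(e\e)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Under Assumption~\ref{as:lds}, $\Gamma_t\preceq\gamma\,(t/k)\,\Gamma_k$
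whenever $k\le t$.
\end{lemma}

\begin{proof}
Fix $v$, and put
$a_j:=\lambda_{\min}(U^{-1}BB^\T U^{-*})\,\norm{(D^*)^jU^*v}^2$. Then
$a_j\le v^\T A^jBB^\T(A^j)^\T v\le\gamma a_j$. Summing,
\[
g_t\le v^\T\Gamma_tv\le\gamma g_t,\qquad\text{where }
g_t:=\frac1t\sum_{s=1}^ts\,\bar a_s,\quad
\bar a_s:=\frac1s\sum_{j=0}^{s-1}a_j.
\]
The sequence $a_j$ is nonincreasing. Hence so are its running averages
$\bar a_s$, and so are their weighted running averages $2g_t/(t+1)$. Therefore
$g_t\le\frac{t+1}{k+1}g_k\le\frac tkg_k$.
\end{proof}

By Proposition~\ref{prop:lds}, Theorem~\ref{thm:general} applies with
$\Psi_j=\uGam=\Gamma'=\Gamma_k$ for any $\kc\le k\le T$. Here $\mu=1$ and
$\Lambda=\log(2e/\ulam(\Gamma_k,\Gamma_T))$, and we obtain
\begin{equation}\label{eq:lds}
\frac{mT}{kn}\ge24\Lambda\quad\Longrightarrow\quad
\E\norm{\hat W-W_\star}_{\Gamma_k}^2\le1400e\,\sigma^2\,\frac{pn\Lambda}{mT}.
\end{equation}

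\begin{proof}[Proof of Theorem~\ref{thm:many}]
Take $k=T$ in \eqref{eq:lds}, so that $24\Lambda=24\log(2e)\le41$. If
$T'\le T$, use $\Gamma_{T'}\preceq\Gamma_T$. If $T'>T$, use
Lemma~\ref{lem:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Here $\kc=1$. Put $h:=500n\ell/m\in[1,T]$ and $k:=\ceil{T/h}$, so that $k\le T$
and $T/h\le k\le2T/h$. Lemma~\ref{lem:ratio} gives
\[
\Lambda\le\log(2e\gamma h)\le\log1000+(1+\log\ell)+\ell\le9\ell.
\]
Since $mT/(kn)\ge mh/(2n)=250\ell\ge24\Lambda$, the bound \eqref{eq:lds}
applies. It remains to see that
$\Gamma_{T'}\preceq\phi(\gamma,hT'/T)\,\Gamma_k$. If $T'\le k$, this holds by
monotonicity, because $\phi\ge1$. If $T'>k$, then $hT'/T\ge T'/k>1$, and it
holds by Lemma~\ref{lem:ratio}.
\end{proof}

\section{Analysis for lower bounds}\label{app:lower}

\subsection{Low-rank approximation bounds the risk from below}

Only Proposition~\ref{prop:jordan} uses the next lemma with $d<n$. Elsewhere
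$d=n$ and $X_\circ=X$.

\begin{lemma}\label{lem:rank}
Let $X_\circ$ consist of $d$ fixed columns of $X$, and suppose that the
corresponding principal submatrix of $\Gamma_{T'}$ is $gI_d$ with $g>0$. For
any random $mT\times d$ matrix $\bar X$ of rank at most $d/2$,
\[
\sfR(m,T,T';\{\Px\})\ge
\frac{\sigma^2p\,g\,d^2}{4\,\E\norm{X_\circ-\bar X}_F^2},
\]
where the right side is $+\infty$ if its denominator vanishes.
\end{lemma}

\begin{proof}
Let the noise be i.i.d.\ $N(0,\sigma^2I_p)$, independent of the covariates.
Draw the $d$ chosen columns of $W_\star$ with independent $N(0,\sigma^2/\e)$
entries, and set any other columns to zero. Given the data, the chosen entries
of each row of $W_\star$ are Gaussian with covariance $\sigma^2H^{-1}$, where
$H:=X_\circ^\T X_\circ+\e I_d$. No prediction of $W_\star x$ has mean squared
error below its posterior variance. Averaging over the test trajectory and the
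data, we get
\[
\sfR(m,T,T';\{\Px\})\ge\sigma^2p\,g\,\E\tr H^{-1}.
\]
Let $u_1,\dots,u_s$ be an orthonormal basis of $\ker\bar X$. Then $s\ge d/2$
and $X_\circ u_i=(X_\circ-\bar X)u_i$. Cauchy--Schwarz, applied to
$s=\sum_i\ip{H^{1/2}u_i}{H^{-1/2}u_i}$, gives
\[
\tr H^{-1}\ge\sum_iu_i^\T H^{-1}u_i
\ge\frac{s^2}{\sum_iu_i^\T Hu_i}
\ge\frac{d^2/4}{\norm{X_\circ-\bar X}_F^2+\e d}.
\]
Take expectations, apply Jensen's inequality, and let $\e\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $A=I_n$, so that $\Sigma_t=tI_n$ and $g=(T'+1)/2\ge T'/2$. Put
$k:=\ceil{2mT/n}$, and form $\bar X$ by replacing each row $x_t^{(i)}$ of $X$
with $x^{(i)}_{k\floor{t/k}}$. Since $x_0=0$, each trajectory contributes at
most $\floor{T/k}$ distinct nonzero rows. Hence
$\rank\bar X\le mT/k\le n/2$. Each row of $X-\bar X$ is a sum of at most $k-1$
independent $N(0,I_n)$ vectors, so
\[
\E\norm{X-\bar X}_F^2\le mTn(k-1)\le2m^2T^2.
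\]
Lemma~\ref{lem:rank} gives $\sfR\ge\sigma^2pn^2T'/(16m^2T^2)$, which is the
first term of the maximum.

For the other two terms take $\bar X=0$. With $A=I_n$ we have
$\E\norm{X}_F^2\le mnT^2$, so $\sfR\ge\sigma^2pnT'/(8mT^2)$. With $A=0$ we have
$g=1$ and $\E\norm{X}_F^2=mnT$, so $\sfR\ge\sigma^2pn/(4mT)$. \qed

\subsection{Proofs of the two further bounds}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Put $h:=\floor{n/(2m)}$. Let $\bar X$ keep the rows of $X$ with $t>T-h$ and be
zero elsewhere. Then $\rank\bar X\le mh\le n/2$ and
$\E\norm{X-\bar X}_F^2\le mn2^{T-h+1}$, while $g\ge2^T/T$.
Lemma~\ref{lem:rank} gives $\sfR\ge\sigma^2pn2^h/(8mT)$, and
$h\ge n/(2m)-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jordan}]
Implied constants depend only on $r$. Choose the first coordinate of each upper
triangular Jordan block, so that $d=n/r$. These coordinates of $x_t$ are
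independent and centered, each with variance
\[
V_t=\sum_{j=0}^{t-1}\sum_{i=0}^{r-1}\binom ji^2\asymp t^{2r-1}.
\]
Hence $g\asymp(T')^{2r-1}$. Put $k:=\ceil{2rmT/d}$. Let row $(i,t)$ of $\bar X$
hold the chosen coordinates of $A^{t-s}x_s^{(i)}$, where $s=k\floor{t/k}$.
Because $(A-I_n)^r=0$, the vectors $\{A^jx\}_{j\ge0}$ span at most $r$
dimensions for every $x$. Therefore $\rank\bar X\le rm\floor{T/k}\le d/2$.
Finally, $x_t-A^{t-s}x_s$ has the law of $x_{t-s}$, so
\[
\E\norm{X_\circ-\bar X}_F^2\le mTd\,V_{k-1}\lesssim mTn\,(mT/n)^{2r-1}.
\]
Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\end{document}
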